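# What Graph Neural Networks Cannot Detect: Squares vs Longer Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a message-passing graph neural network is the product of its depth $d$ and width $w$. Known capacity lower bounds for detecting a cycle of length $k\ge4$ in an $n$-node graph depend only on the parity of $k$. They are $\tilde\Omega(n)$ for odd $k$ and $\tilde\Omega(\sqrt n)$ for even $k$, and the latter is tight for the square, $k=4$. This paper shows that the square is not representative of even cycles. For every even $k\ge10$ other than $12$, detection requires $dw\ge n^{1/2+\Omega(1/k)}$. The bound also holds for randomized CONGEST algorithms, where, to my knowledge, it is the first to exceed $\sqrt n$ for any even length. The gain in the exponent is within a constant factor of the best that a two-party edge-cut argument can give, and no such argument gives any gain for $k\le 8$. Nevertheless, if messages have the same dimension as node states, hexagons already require $dw=\tilde\Omega(n^{2/3})$.

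## 1 Introduction

Recognizing rings is a standard test of a graph neural network. Anonymous message-passing networks fail it at any size. Networks with node identifiers can pass it, so the question becomes how large they must be.

Loukas (2020a) addressed this question by importing lower bounds from distributed computing. His results give one bound for odd cycles, $dw=\Omega(n/\log n)$, and one for even cycles, $dw=\Omega(\sqrt n/\log n)$. His experiments test the second bound on 4-cycles. Yet the even rings of chemistry usually have six or more atoms. *Is the square representative, or does a longer even ring need polynomially more capacity?*

There are reasons to expect that it is representative. Lengthening a cycle by a constant enlarges the necessary receptive field only by a constant. The known hard instances for longer even cycles are essentially those for squares with subdivided edges. For hexagons, the usual proof technique is even known to stop at $\sqrt n$ (Eden et al., 2022). This expectation turns out to be wrong.

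| cycle length $k$ | previous bound | new bound | limit of edge-cut arguments |
|---|---|---|---|
| $4$ | $\sqrt n$ (tight) | – | $\sqrt n$ |
| $6,\ 8$ | $\sqrt n$ | – | $\sqrt n$ |
| $10,14,18,\dots$ | $\sqrt n$ | $n^{1/2+1/(8k+22)}$ | $n^{1/2+1/k}$ |
| $12$ | $\sqrt n$ | – | $n^{1/2+1/k}$ |
| $16,20,24,\dots$ | $\sqrt n$ | $n^{1/2+1/(40k+238)}$ | $n^{1/2+1/k}$ |
| $6$, narrow messages | $\sqrt n$ | $n^{2/3}$ | $\sqrt n$ |

*Table 1: Lower bounds on $dw$ for $k$-cycle detection, with logarithmic factors omitted. The last row is not proved by an edge cut.*

### 1.1 Main results

**I. Longer even cycles are harder than squares.** Squares can be detected with capacity $O(\sqrt n)$ (Section 3). Section 4.1 shows that every even length $k\ge10$, $k\neq12$, needs polynomially more, even on graphs of constant diameter. This holds in the model of Loukas (2020a) with no extra assumptions. It also holds for the number of rounds in CONGEST.

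**II. With narrow messages, hexagons exceed $\sqrt n$ too.** Loukas's width bounds the node states but not the messages. Architectures such as GIN (Xu et al., 2019) add up vectors of the hidden dimension. Section 4.2 shows that such networks need $dw=\Omega(n^{2/3}/\log n)$ to detect a hexagon or to compute the girth.

**III. Edge cuts cannot give much more.** Section 5 shows that the gain of order $1/k$ is the best possible for two-party reductions across an edge cut. It also shows that ten is the smallest even length for which they give any gain.

### 1.2 Discussion

*The capacity needed to see a ring is not determined by its parity.* Asymptotically, a network sized for squares is too small for decagons by a polynomial factor. *Summation also matters.* It costs no expressive power at unbounded size, but with narrow messages it turns every high-degree node into a bottleneck that no edge cut reveals.

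**Relation to previous impossibility results.** In CONGEST, Drucker et al. (2014) showed that squares take $\tilde\Theta(\sqrt n)$ rounds. Korhonen and Rybicki (2017) extended the lower bound to all even lengths. A December 2026 account of the area still gives this as the known bound (arXiv:2612.20743, Section 1.3). The best upper bound I know of is $O(n^{1-2/k})$ (Fraigniaud et al., 2024).

The gap between these bounds is well known, and work on the lower bound has so far produced obstacles. Eden et al. (2022) ruled out better partition-based reductions for $k=6$. They also showed that sufficiently large exponents for even $k$ would imply new circuit lower bounds. Censor-Hillel et al. (2020) showed the same for every exponent above $1/2$ when $k=6$.

Bounds above $\sqrt n$ are known for the girth of directed or weighted graphs (Chechik et al., 2026; Chang et al., 2026). There, directions and weights help to suppress unwanted cycles, and neither is available here. Loukas (2020b) accounts for message size, but through edge cuts.

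Several ingredients below are borrowed. Storing the input on the edges of a graph without short cycles appears in Drucker et al. and in Chang et al. The algebraic graphs follow Wenger (1991) and Lazebnik and Ustimenko (1995). Norm forms are a classical way to exclude subgraphs (Kollár et al., 1996). The main new ingredients are the labeling of Lemma 4.1 and the two ways of attaching it to a small cut.

**Limitations.** The bounds are worst-case and asymptotic. The gains in Theorem 4.1 are small ($1/102$ for $k=10$), have not been optimized, and do not meet the upper bound. The length $k=12$ remains unresolved.

**Notation.** Graphs are simple and undirected, and input graphs are connected. Length counts edges, and cycles need not be induced. A walk is *non-backtracking* if it never immediately retraces an edge. The length $k$ is fixed, and constant factors may depend on it, except inside exponents.

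## 2 The graph neural network computational model

I use the node-output model of Loukas (2020a). Every node $v_i$ has a unique identifier and a state, which is updated in layers $\ell=1,\dots,d$ by
$$x_i^{(\ell)}=\mathrm{Up}_\ell\Big(\sum_{v_j\in\mathcal N_i\cup\{v_i\}}\mathrm{Msg}_\ell\big(x_i^{(\ell-1)},x_j^{(\ell-1)},v_i,v_j\big)\Big).$$
Here $\mathcal N_i$ is the neighborhood of $v_i$. The functions $\mathrm{Msg}_\ell$ and $\mathrm{Up}_\ell$ are arbitrary and may depend on $n$. The graphs considered have no attributes other than identifiers. A network *detects $k$-cycles* if some node outputs a flag exactly when the graph contains one.

**Depth and width.** The width $w$ is the largest dimension of a state, and each coordinate has $\Theta(\log n)$ bits. A network has *narrow messages* if its messages also consist of at most $w$ fixed-point numbers of $O(\log n)$ bits, which are added exactly. This is assumed only in Section 4.2.

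**CONGEST.** In this distributed model, a node may send $b$ bits along each incident edge per round. Memory and local computation are unrestricted.

All lower bounds below allow shared randomness and error probability $1/3$.

## 3 Sufficient capacity for squares

The baseline is the algorithm of Drucker et al. (2014), rearranged into three layers.

**Proposition 3.1.** *A network of depth $3$ and width $O(\sqrt n)$ detects 4-cycles.*

All proofs are in Appendix A.

## 4 Impossibility results as a function of cycle length

### 4.1 Impossibility results for long even cycles

**Theorem 4.1.** *Let $k\ge10$ be even and $k\ne12$, and set*
$$\delta_k=\begin{cases}1/(8k+22)&\text{if }k\equiv2\pmod4,\\ 1/(40k+238)&\text{if }k\equiv0\pmod4.\end{cases}$$
*Every network that detects $k$-cycles has*
$$dw=\Omega\big(n^{1/2+\delta_k}/\log n\big),$$
*and every CONGEST algorithm for this task needs $\Omega(n^{1/2+\delta_k}/b)$ rounds. Both bounds hold on graphs of diameter $O(k)$.*

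The proof is a reduction from set disjointness. Alice and Bob each store a set on the edges of a $D$-regular bipartite graph with $N$ nodes per side. The nodes of each side carry one of $s$ labels. Nodes with equal labels are attached to a common *terminal*, and only terminals touch the cut. The resulting bound is about $ND/s$.

Why does this tend to stop at $\sqrt N$? Two paths with the same end labels can close a cycle inside one player's half. There are about $ND^2$ paths of length two and only $s^2$ label pairs, so such collisions are unavoidable once $ND/s\gg\sqrt N$. The construction must therefore allow many short cycles while avoiding the single length $k$.

The hardest collision to avoid is between an edge and a path of length three, because edges must occupy a large share of all label pairs. The next lemma avoids it with a share of $1/q$ at degree $q^2$.

**Lemma 4.1.** *Let $k\ge10$ be even and $q$ an odd prime. Set $D=q^2$, $N=q^{4k+11}$ and $s=q^{2k+7}$. There is a bipartite graph $\Gamma$ with sides $X,Y$ of size $N$, and a labeling $\lambda$ that uses disjoint sets of at most $s$ labels on the two sides, such that:*

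1. *The nodes can be colored by $\mathbb F_D$ so that each node has exactly one neighbor of each color.*
2. *Distinct edges have distinct pairs of end labels.*
3. *No path of length three has the same pair of end labels as an edge.*
4. *If two non-backtracking walks of even lengths $j,j'\ge0$, with $j+j'\le k$, have the same first label and the same last label, then $j=j'$. In particular, $\Gamma$ has girth greater than $k$.*

These parameters give $ND/s=\sqrt{qN}$, which is the source of the gain. For $k\equiv2\pmod4$, the lengths of the attachments can be chosen so that all remaining collisions produce the wrong cycle length. For $k\equiv0\pmod4$, colliding paths of length two would produce exactly the length $k$. They are therefore made to meet one step before the terminals, which shortens the cycle they form.

### 4.2 Impossibility results for hexagons and girth

**Theorem 4.2.** *Every network with narrow messages that detects 6-cycles has*
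$$dw=\Omega(n^{2/3}/\log n).$$
*The same holds for distinguishing girth $6$ from girth at least $8$, even on graphs of constant diameter.*

For the girth, Loukas (2020a) obtained $\Omega(\sqrt n/\log n)$ from Frischknecht et al. (2012). The improvement comes from letting the players share the terminals. A shared node may have many neighbors on both sides, but simulating it requires only one partial sum from each player.

## 5 The limits of edge-cut arguments

Suppose the nodes are partitioned between Alice and Bob. Both know the partition and the $c\ge1$ edges that cross it, and each knows the edges within their own half. An *edge-cut argument* divides the communication complexity of the problem by the traffic that one round can send over those $c$ edges.

**Theorem 5.1.** *For every even $k\ge4$, the players can deterministically decide whether there is a $k$-cycle using $O(c\,n^{1/2+1/k}\log n)$ bits. For $k\in\{4,6,8\}$, $O(c\sqrt n\log n)$ bits suffice.*

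Such arguments therefore cannot prove an exponent above $1/2+1/k$, or above $1/2$ when $k\le8$. The latter conclusion was already known for $k=4$ and $k=6$ (Drucker et al., 2014; Eden et al., 2022).

## 6 Conclusion

The square-root capacity of 4-cycle detection does not extend to even cycles in general. It fails for every even length from ten onward, with the possible exception of twelve. With narrow messages it already fails for hexagons. The true exponents remain open, as does the question of whether an edge cut can give a polynomial gain at length twelve.

## A Deferred proofs

### A.1 Proof of Proposition 3.1

The first layer computes degrees. In the second, each node $v$ receives the identifiers and degrees of its neighbors, using one message coordinate per identifier.

If $\sum_{u\sim v}(\deg u-1)>n-1$, then two paths of length two from $v$ end at the same node, and $v$ raises a flag. Otherwise $v$ has fewer than $2\sqrt n$ neighbors of degree above $\sqrt n$. It then stores its $\lceil2\sqrt n\rceil$ neighbors of highest degree, or all its neighbors if it has fewer.

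In the third layer, each node sums the indicator vectors of its neighbors' lists. It raises a flag if a node other than itself appears twice. Earlier flags are kept, and every flag certifies a 4-cycle.

Conversely, take a 4-cycle and suppose the second layer raised no flag. If one of its nodes has degree above $\sqrt n$, then both cycle neighbors of that node list it. If none does, all four nodes list all their neighbors. In either case the third layer raises a flag. ∎

### A.2 Proof of Lemma 4.1

I use the following theorem of Lazebnik and Ustimenko (1995). For every prime power $D$ and odd $r\ge3$, there is a bipartite graph $\Lambda$ of girth at least $r+5$ whose sides are copies of $\mathbb F_D^r$. In it, each node has exactly one neighbor with any prescribed first coordinate. Take $r=k-3$, and call the first coordinate the *color*.

Identify $\mathbb F_D$ with $\mathbb F_q^2$. Fix a non-square $\nu\in\mathbb F_q$ and put $Q(u)=u_1^2-\nu u_2^2$, which vanishes only at $u=0$. Let $\mathcal U$ be the span of the polynomials $1,u_1,u_2,Q(u)$. It has dimension $4$ and contains every translate $Q(u-\sigma)$. Let $\mathcal P$ be the $16$-dimensional span of the products $f(u)g(v)$ with $f,g\in\mathcal U$.

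**The graph.** A node of $X$ is a tuple $x=(\alpha_x,\beta_x,P_x,i_x)$. Here $\alpha_x,\beta_x$ are left nodes of $\Lambda$ with a common color, $P_x\in\mathcal P$, and $i_x\in\{1,\dots,q^9\}$. The common color is the color of $x$. Nodes of $Y$ are defined in the same way from right nodes of $\Lambda$. Each side has $D^{2r-1}q^{25}=N$ nodes.

Nodes $x\in X$ and $y\in Y$ of colors $\sigma$ and $\tau$ are adjacent when
$$\alpha_x\sim\alpha_y,\qquad \beta_x\sim\beta_y,\qquad i_x=i_y,\qquad P_x+P_y=Q(u-\sigma)\,Q(v-\tau).\tag{1}$$
Either endpoint together with the color of the other determines the edge. This is property 1.

**The labels.** Let $\mathcal U_\sigma\subset\mathcal P$ be the $3$-dimensional space of polynomials $f(u)$ with $f\in\mathcal U$ and $f(\sigma)=0$. For $x$ of color $\sigma$ and $y$ of color $\tau$, set
$$\lambda(x)=\big(\alpha_x,\ P_x+\mathcal U_\sigma\big),\qquad \lambda(y)=\big(\beta_y,\ P_y(\cdot,\tau),\ i_y\big).$$
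Each side uses at most $D^rq^{13}=s$ labels, and a label determines the color.

**Property 2.** Suppose the labels of an edge $xy$ are given. They determine both colors, and hence $\alpha_y$ and $\beta_x$. They also determine $i_x=i_y$.

Setting $v=\tau$ in (1) gives $P_x(\cdot,\tau)=-P_y(\cdot,\tau)$. The label of $x$ determines $P_x$ up to a polynomial in $u$ alone, and this restriction fixes that polynomial. So $P_x$ is determined, and by (1) so is $P_y$.

**Property 3.** For any $x\in X$ and $y\in Y$ of colors $\sigma$ and $\tau$, the value
$$F(x,y)=P_x(\sigma,\tau)+P_y(\sigma,\tau)$$
depends only on $\lambda(x)$ and $\lambda(y)$. By (1), it is zero on edges.

Now take a path $x,y',x',y$ with colors $\sigma,\tau',\sigma',\tau$. Property 1 gives $\sigma\ne\sigma'$ and $\tau\ne\tau'$. The alternating sum of (1) along the path is
$$P_x+P_y=Q(u-\sigma)Q(v-\tau')-Q(u-\sigma')Q(v-\tau')+Q(u-\sigma')Q(v-\tau).$$
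At $(u,v)=(\sigma,\tau)$ the first and last terms vanish. Hence
$$F(x,y)=-Q(\sigma-\sigma')\,Q(\tau-\tau')\ne0.$$

**Property 4.** All four ends of the two walks lie on the same side. Project the walks to $\Lambda$, using $\alpha$ if that side is $X$ and $\beta$ if it is $Y$. The projection preserves colors, so by property 1 the images are non-backtracking. By the definition of $\lambda$, they have the same first node and the same last node.

The union of the images has at most $k$ edges, so it is a forest. The images therefore coincide, and $j=j'$. Comparing a cycle with a walk of length zero gives the statement about girth. ∎

### A.3 Proof of Theorem 4.1

**The common frame.** Alice and Bob hold subsets $A$ and $B$ of the edge set $E$ of a fixed bipartite graph, called the *core*. Deciding whether $A\cap B=\emptyset$ takes $\Omega(|E|)$ bits, even with shared randomness and error $1/3$ (Kalyanasundaram and Schnitger, 1992).

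Each player's half contains a copy of the core nodes, the edges in that player's set, and a fixed rooted forest. The roots are the terminals and the non-root leaves are the core nodes. The leaves of any one tree lie on the same side of the core. The two halves have corresponding terminals, and the $c$ cut edges form the matching between them.

Finally, Alice has a hub joined to each of her terminals by a private path of length $k$. This makes the graph connected, with diameter $O(k)$. No $k$-cycle can use these paths, so they are ignored from now on.

In both cases below, I prove that
$$\text{the graph has a $k$-cycle if and only if } A\cap B\ne\emptyset.\tag{2}$$
The players can simulate a layer by exchanging the states of their terminals, at a cost of $O(cw\log n)$ bits. A CONGEST round costs $2cb$ bits. Each player then reports whether any of their nodes raised a flag. Thus (2) implies
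$$dw=\Omega\Big(\frac{|E|}{c\log n}\Big)\qquad\text{and}\qquad\text{rounds}=\Omega\Big(\frac{|E|}{cb}\Big).\tag{3}$$
To cover every large $n$, take the largest prime $q$ for which the construction fits and attach the spare nodes to the hub as leaves. By Bertrand's postulate, this loses only a constant factor.

Cycles will be decomposed in two ways.

* A cycle that crosses the cut splits at the cut edges into an even number of *segments*. Each segment joins two distinct terminals within one half.
* A *turn* is a forest path between two core nodes. Every core node meets exactly one forest edge. A cycle within one half therefore either lies in the core ($t=0$) or alternates between $t\ge1$ turns and $t$ core paths of positive length.

#### Case 1: $k=4L+6$ with $L\ge1$

The core is $\Gamma$, with one terminal per label. In Alice's half, each node of $X$ is joined to its terminal by a private path of length $L$, and each node of $Y$ by one of length $L+1$. In Bob's half the two lengths are exchanged.

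A path within one half between distinct terminals then has at least the following length.

| sides of the two terminals | Alice | Bob |
|---|---|---|
| $X,X$ | $2L+2$ | $2L+4$ |
| $X,Y$ | $2L+2$ | $2L+2$ |
| $Y,Y$ | $2L+4$ | $2L+2$ |

In the middle row, equality holds exactly when the path descends to the core, crosses one core edge, and ascends. An edge in $A\cap B$ thus gives a cycle of length $2(2L+2)+2=k$.

Conversely, take a $k$-cycle that crosses the cut. Four or more segments would be too long, so it has two. If their terminals belong to the same side, the length is at least $4L+8>k$. Otherwise both segments have length exactly $2L+2$. Their core edges then have the same label pair, so by property 2 they are the same edge of $\Gamma$. Hence $A\cap B\ne\emptyset$.

It remains to exclude a $k$-cycle within one half. By symmetry, take Alice's.

* If $t\le1$, its core part is a non-backtracking walk of positive even length with equal end labels. This contradicts property 4.
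* If $t\ge3$, its length is at least $3(2L+2)>k$.
* If $t=2$, its two core paths have the same end labels. Let their lengths be $j$ and $j'$.
  * Two turns on $Y$ give a length of at least $4L+8>k$.
  * One turn on each side gives $j+j'=4$ with both lengths odd, contradicting property 3.
  * Two turns on $X$ give $j+j'=6$ with both lengths even. Then $j\neq j'$, contradicting property 4.

This proves (2). The graph has $n=\Theta(q^{4k+11})$ nodes, and
$$\frac{|E|}{c}\ge\frac{ND}{2s}=\frac{\sqrt{qN}}2=\Omega\big(n^{1/2+1/(8k+22)}\big).$$
The claim follows from (3).

#### Case 2: $k=4L+4$ with $L\ge3$

**A cover of $\Gamma$.** Let $\mathbb K$ be the extension field of $\mathbb F_D$ of size $\kappa=q^{2k+12}$, and write
$$W(\tau)=\begin{pmatrix}1&\tau\\ \tau&\tau^2\end{pmatrix}.$$
Define a graph $H$ with nodes $(\gamma,M,M',z,z')$. Here $\gamma$ is a node of $\Gamma$, the matrices $M,M'$ are symmetric $2\times2$ matrices over $\mathbb F_D$, and $z=(z_1,z_2)$ and $z'=(z_1',z_2')$ lie in $\mathbb K^2\times\mathbb K^2$. A node inherits its side, color and label from $\gamma$.

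An $X$-node $x$ of color $\sigma$ and a $Y$-node $y$ of color $\tau$ are adjacent when their first coordinates are adjacent in $\Gamma$, they have the same $z$ and the same $z'$, and
$$M_x-M_y=\sigma W(\tau),\qquad M'_y-M'_x=\tau W(\sigma).$$
The graph $H$ is $D$-regular, and its paths project to non-backtracking walks of $\Gamma$. Every path of $\Gamma$ has exactly $R=D^6\kappa^8=q^{16k+108}$ lifts to $H$.

**Junctions.** Define the *junction* of a node of $H$ to be
$$(\gamma,M,M',\,z_2-Mz_1,\,z')\ \text{ on side }X,\qquad(\gamma,M,M',\,z,\,z'_2-M'z'_1)\ \text{ on side }Y.$$
Each junction belongs to $\kappa^2$ nodes. Three facts will be needed.

* **(a)** An edge of $H$ is determined by its two junctions.
* **(b)** The lifts of a path of length two have exactly $R/\kappa$ distinct pairs of end junctions.
* **(c)** Distinct lifts of a path of length four have distinct pairs of end junctions.

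For (a), the two junctions give $\gamma,M,M'$ at both ends. One of them gives $z'$ and the other gives $z$.

For (b) and (c), assume by symmetry that the ends lie in $X$, and fix a lift from $x$ to $\bar x$. The lifts with the same first junction are obtained by adding $(\zeta,M_x\zeta)$ to $z$, for $\zeta\in\mathbb K^2$. Such a lift also has the same last junction exactly when $(M_x-M_{\bar x})\zeta=0$.

For length two, $M_x-M_{\bar x}$ is a nonzero multiple of some $W(\tau)$. It has rank one, so there are $\kappa$ solutions $\zeta$. For length four, it equals $\mu_1W(\tau_1)+\mu_2W(\tau_2)$, where property 1 gives $\mu_1\mu_2\ne0$ and $\tau_1\ne\tau_2$. Its determinant is $\mu_1\mu_2(\tau_1-\tau_2)^2\ne0$, so $\zeta=0$.

**The forest.** Make each junction a node, and join it to each of its $\kappa^2$ nodes in $H$ by a private path of length $L-1$. Put $T=10\sqrt R$, and give every junction $J$ an independent uniform value $h(J)\in\{1,\dots,T\}$. The terminals are the pairs consisting of a label and a value. Join each junction $J$, with first coordinate $\gamma$, to the terminal $(\lambda(\gamma),h(J))$ by one edge.

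There are now two kinds of turn. A *low* turn passes through one junction and has length $2L-2$. A *high* turn passes through two distinct junctions and their common terminal, and has length $2L$.

Call an edge $e$ of $H$ *bad* if another edge has the same pair of terminals, or if $e$ lies on a $k$-cycle in the union of $H$ and the forest. I claim that, for large $q$, each edge is bad with probability at most $1/2$.

**Equal pairs of terminals.** By property 2, the other edge must lift the same edge of $\Gamma$ as $e$. By (a), it differs from $e$ in at least one junction. At most $2\kappa^2$ lifts differ in exactly one junction, and at most $R$ differ in both. The probability is therefore at most
$$2\kappa^2/T+R/T^2=1/100+o(1).$$

**Cycles of length $k$ through $e$.** Consider each possible number $t$ of turns.

* *$t\le1$.* This is excluded by property 4.

* *$t\ge4$.* The length is at least $4(2L-2)+4>k$.

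* *$t=3$.* The core lengths have an even sum, so the cycle has length at least $3(2L-2)+4\ge k$. Equality forces three low turns and core lengths $1,1,2$. By symmetry, suppose that two turns are on $X$ and one is on $Y$. The coordinate $z'$ is preserved by core edges and by low turns on $X$. The two ends of the turn on $Y$ thus have the same $z'$ and the same junction. They are then the same node, a contradiction.

* *$t=2$, both turns low.* The core paths have total length $8$ and project to walks in $\Gamma$ with the same ends. Since $\Gamma$ has girth greater than $k$, they lift the same path of length four. This contradicts (c).

* *$t=2$, one turn low and one high.* Deleting the high turn leaves a path with six core edges and one low turn. There are $O(D^5\kappa^2)$ such paths through $e$. Each is closed by a high turn with probability at most $1/T$. The total probability is $O(D^2/\kappa^2)=o(1)$.

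* *$t=2$, both turns high.* The core lengths sum to $4$, so by property 3 both equal $2$. There are at most $2D$ choices for the core path through $e$. The other core path has the same end labels. By property 2, at most $s$ edges of $\Gamma$ meet nodes with a given label, so the projection of that path has at most $sD$ possibilities. By (b), its pair of end junctions has at most $sDR/\kappa$ possibilities. The four junctions on the cycle are distinct, so each possibility closes up with probability at most $1/T^2$. The total probability is at most
$$\frac{2sD^2R}{\kappa T^2}=\frac1{50q}.$$

This proves the claim. Fix $h$ so that at least half of the edges of $H$ are not bad, and let $E$ consist of those edges. Both players use this core and this forest.

**Completing the reduction.** Neither half contains a $k$-cycle. Every segment has length at least $2L+1$, with equality exactly when it descends to the core, crosses one core edge, and ascends. A $k$-cycle that crosses the cut must therefore consist of two such segments and two cut edges. It exists exactly when some edge of $A$ and some edge of $B$ have the same terminals. By the choice of $E$, this means $A\cap B\neq\emptyset$, which proves (2).

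The graph has $n=\Theta(NR)=\Theta(q^{20k+119})$ nodes, and
$$\frac{|E|}{c}\ge\frac{NDR/2}{2sT}=\frac{\sqrt{qNR}}{40}=\Omega\big(n^{1/2+1/(40k+238)}\big).$$
The theorem follows from (3). ∎

### A.4 Proof of Theorem 4.2

Let $q$ be a power of two. The core is Wenger's graph on two copies of $\mathbb F_q^3$, in which $x=(\sigma,x_1,x_2)$ and $y=(\tau,y_1,y_2)$ are adjacent when
$$x_1+y_1=\sigma\tau,\qquad x_2+y_2=\sigma\tau^2.$$
Call the first coordinate the color. The neighbors of any node have distinct colors. Label $x$ by $(\sigma,x_1)$ and $y$ by $(\tau,y_2)$, keeping the labels of the two sides distinct. Each of the $q^4$ edges is determined by its label pair.

Alice and Bob each take a copy of the core nodes and keep the edges in $A$ and $B$, respectively. There are $2q^2$ *shared* terminals, one per label, and every core node is adjacent to the terminal of its label. Alice also has a hub joined to each terminal by a private path of length four. Cycles through the hub have length at least eight, and the rest of the graph is bipartite. It therefore suffices to consider cycles of length four or six that avoid the hub.

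* *No terminal.* The cycle has two or three $Y$-nodes. Any two of them share a neighbor, so their colors $\tau_i$ are distinct. Consecutive $X$-nodes differ by a nonzero multiple of $(1,\tau_i,\tau_i^2)$. These vectors are linearly independent, so the differences cannot sum to zero.

* *One terminal.* There is a core path of length two or four with equal end labels. For length two, the ends have different colors, so this is impossible. For length four with equal end colors, the path uses colors $\sigma\ne\sigma'$ and $\tau\ne\tau'$. If its ends are in $X$, their coordinates $x_1$ differ by $(\sigma+\sigma')(\tau+\tau')\ne0$. If they are in $Y$, their coordinates $y_2$ differ by $(\sigma+\sigma')(\tau+\tau')^2\ne0$. In both cases the labels differ.

* *At least two terminals.* Distinct terminals are at distance at least three. The cycle is therefore a hexagon containing two core edges with the same label pair. These are Alice's and Bob's copies of one edge.

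Conversely, an edge in $A\cap B$ gives a hexagon. The girth is thus $6$ if $A\cap B\ne\emptyset$, and at least $8$ otherwise.

Each player maintains the states of their own nodes and of all terminals. In each layer and for each terminal, a player sends the sum of the messages that their own nodes pass to it. With narrow messages, this sum has $O(w\log n)$ bits. Both players can compute the terminal's message to itself, so both can update its state.

Set disjointness now gives $dq^2w\log n=\Omega(q^4)$. Since $n=\Theta(q^3)$, padding at the hub yields $dw=\Omega(n^{2/3}/\log n)$ for all large $n$. ∎

### A.5 Proof of Theorem 5.1

Each player first checks their own half, so assume that neither half has a $k$-cycle. Let $S$ be the set of endpoints of cut edges, and let $s=|S|\le2c$. Sending an edge costs $O(\log n)$ bits.

**All even lengths.** Alice has two options. The first is to send her whole half. It has $O(n^{1+2/k})$ edges because it has no $k$-cycle (Bondy and Simonovits, 1974).

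The second uses representative paths (Monien, 1985). For every pair of her nodes in $S$ and every length $j<k$, she picks a path of length $j$ between them, if one exists. For each inner node of that path, she forbids the node and recurses, to depth $k$. This selects $O(1)$ paths per pair and length.

Suppose some path with those ends and that length avoids a set $Z$ of at most $k$ nodes. Then a selected path also avoids $Z$: follow the branches that forbid nodes of $Z$. Alice's portions of any $k$-cycle can therefore be replaced, one at a time, by selected paths. It suffices to send their $O(s^2)$ edges.

The cheaper option sends $O(\min\{s^2,n^{1+2/k}\})=O(s\,n^{1/2+1/k})$ edges.

**Lengths up to eight.** By the second option, assume $s\ge\sqrt n$. A $k$-cycle uses at least two cut edges, so one player holds at most $k/2-1\le3$ of its other edges. These form paths between nodes of $S$. Each such edge is therefore of one of two types:

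1. It has an endpoint in $S$.
2. It joins two nodes outside $S$ that both have a neighbor in $S$. This type is needed only for $k=8$.

If both players send all their edges of the needed types, one of them sees the whole cycle. It remains to show that a half contains $O(n+s\sqrt n)$ edges of each needed type.

*Type 1.* Place each node of $S$ in $X$ with probability $1/2$, and all remaining nodes in $Y$. Some outcome puts at least half of these edges between $X$ and $Y$. Work in that bipartite graph.

Call a pair in $X$ *heavy* if it has at least $k$ common neighbors. Any $k/2$ pairwise heavy nodes would give a $k$-cycle. By averaging, if $y\in Y$ has degree at least $k/2$, then at least a sixth of the pairs of its neighbors are not heavy. Each such pair is counted by fewer than $k$ nodes $y$. Hence $\sum_y\deg(y)^2=O(n+s^2)$, and Cauchy–Schwarz gives the bound.

*Type 2.* First, a standard fact: in a graph without 8-cycles, the subgraph induced by any ball of radius three can be oriented with out-degrees at most an absolute constant $C$.

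Otherwise, the ball has a subgraph of large average degree. It then contains a connected bipartite subgraph of minimum degree at least $8$, with one side $U$ in a breadth-first level $i\le3$ and the other side in level $i$ or $i+1$. The lowest common ancestor of $U$ in the breadth-first tree lies $g\in\{1,2,3\}$ levels above $U$. By connectivity, some node $y$ has neighbors $x,x'\in U$ in different branches below that ancestor. Within the bipartite subgraph, greedily extend a path of length $7-2g$ from $y$ that avoids $x$ and $x'$. It ends in $U$, in a branch different from that of $x$ or from that of $x'$. Closing it through the tree gives an 8-cycle, which proves the fact.

Fix such an orientation $O_a$ for the ball around each $a\in S$. Choose a bipartite subgraph $(X,Y)$ containing at least half of the edges of type 2, and assign to each $x\in X$ a neighbor $\pi(x)\in S$. Discard every edge $xy$ that is directed out of $x$ in $O_{\pi(x)}$. This removes at most $Cn$ edges. Let $m$ edges remain.

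Call an ordered path $x,y,x'$ of remaining edges *good* if $x'\to y$ in $O_{\pi(x)}$ and $x\to y$ in $O_{\pi(x')}$. Since $y$ has out-degree at most $C$ in each orientation, at most $2Cm$ ordered paths are not good. A good path has $\pi(x)\ne\pi(x')$, because $y\to x$ in $O_{\pi(x)}$.

Fix the pair $(\pi(x),\pi(x'))$. By following out-edges, any one node of a good path determines the path up to $C^2$ choices. Two disjoint good paths for this pair would form an 8-cycle. Each pair therefore has at most $3C^2$ good paths, and
$$\sum_{y\in Y}\deg(y)\big(\deg(y)-1\big)\le3C^2s^2+2Cm.$$
Cauchy–Schwarz gives $m=O(n+s\sqrt n)$. Since $\sqrt n\le s\le 2c$, the players send $O(c\sqrt n)$ edges in total. ∎
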